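\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\lt}{\underline{\theta}}
\newcommand{\st}{\bar{\theta}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cK}{\mathcal{K}}
\newenvironment{pf}{\noindent\textbf{Proof:}}{\hfill$\Box$\medskip}

\begin{document}

\title{Sharp bounds for the effect of the short premium on the mean-variance frontier with nonlinear wealth equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. We study the one-stock wealth equation of Ji and Shi, in which long and short positions carry different nonnegative risk premia and the interest rate is deterministic. For deterministic premia the efficient frontier does not involve the short premium. We ask by what factor the short premium alone can change the minimal variance when the premia are random, the long one bounded by $1$ and the short one by $v$. For $v\le(3+\sqrt5)/2$ and every horizon $T$, the best factor is the square of a free boundary of an explicit optimal stopping problem. We compute its asymptotics, which is $\frac13 7^{2/3}e^{2T/3}$ for $v=1$, and show that the threshold $(3+\sqrt5)/2$ cannot be raised. For every $v$ we find the exponential growth rate of the factor. It takes its largest possible value $1$ exactly when $v\ge2+\sqrt2$.

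\section{Introduction}

In mean-variance portfolio selection, which goes back to Markowitz \cite{Ma}, an investor prescribes the mean of terminal wealth and makes its variance as small as possible. For a linear wealth equation in continuous time, see \cite{ZL} for deterministic coefficients and \cite{LZ} for random ones. Short-sale bans and other cone constraints are treated in \cite{LZL}, \cite{HZ} and \cite{CS}.

Ji and Shi \cite{JS} considered a nonlinear wealth equation with a risk premium $\lt\ge0$ for long positions and another premium $\st\ge0$ for short positions. For deterministic coefficients they found the frontier
\[
\Var X_T=\frac{\big(EX_T-x_0e^{\int_0^Tr_tdt}\big)^2}{e^{\int_0^T\lt_t^2dt}-1}.
\]
The short premium, which is what makes the equation nonlinear, is absent from this formula. With random premia it can return, because the hedging demand may outweigh the myopic one (compare \cite{KO}). Ji, Jin and Shi \cite{JJS} solved the problem for random $\lt\le\st$ by means of Riccati equations and convex duality. Their result describes each market separately. It does not say how far the frontier can move with $\st$, and we know of no earlier sharp bound of this kind.

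Here we ask \emph{how much the short premium can matter}. Let $\Gamma(T,v)$ be the supremum of the ratio between the minimal variances of two markets that share a long premium in $[0,1]$ and have short premia in $[0,v]$. As in \cite{JS}, the long and short premia need not be ordered. We prove the following.
\begin{itemize}
\item Always $\Gamma(T,v)\le e^T$, and $\Gamma(T,v)\to e^T$ as $v\to\infty$ (Theorem \ref{universal}).
\item If $v\le(3+\sqrt5)/2$, then $\Gamma(T,v)$ is the square of a free boundary, for every $T$. It suffices to consider long premia that vanish up to a stopping time and then stay at $0$ or at $1$ (Theorem \ref{exact}).
\item In the same range $\Gamma(T,v)\sim c\,e^{\gamma T}$ with explicit $c$ and $\gamma$ (Theorem \ref{asym}).
\item For larger $v$, such premia are no longer the worst ones at long horizons. There we determine only the exponential rate of $\Gamma$ (Theorem \ref{rate} and Example \ref{ex1}).
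\end{itemize}

The duality that we use comes from \cite{HJ} and \cite{JJS}. The change of measure is familiar in quadratic hedging \cite{LP}, and H\"older estimates for stochastic exponentials are classical \cite{Ka}. Proving a sharp martingale inequality through a special function is Burkholder's method \cite{Bu}, and our function is found by smooth fit \cite{PS}. The main new step is the reduction to optimal stopping in Lemma \ref{key}.

Section 2 sets up the question and Section 3 answers it. Section 4 returns to the three models discussed in \cite{JS}.

\section{Formulation of the problem}

Let $W$ be a one-dimensional Brownian motion with augmented natural filtration $\{\mathcal F_t\}$. All processes are progressively measurable, and $M^2(0,T)$ consists of those $\pi$ with $E\int_0^T\pi_t^2dt<\infty$. An investor who holds the amount $\pi\in M^2(0,T)$ in the stock has wealth
\begin{equation}\label{wealth}
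dX_t=(r_tX_t+\pi_t^+\sigma_t\lt_t-\pi_t^-\sigma_t\st_t)dt+\pi_t\sigma_tdW_t,\qquad X_0=x_0.
\end{equation}

\begin{assumption}\label{ass}
The rate $r$ is deterministic and bounded. The process $\sigma$ is positive, and $\sigma$ and $1/\sigma$ are bounded. The processes $\lt$ and $\st$ are bounded and nonnegative.
\end{assumption}

This assumption is in force throughout. Put $\hat x=x_0e^{\int_0^Tr_tdt}$ and fix $K>\hat x$. The minimal variance is
\[
\Var^*(\lt,\st):=\inf\{\Var X_T:\ \pi\in M^2(0,T),\ EX_T=K\},\qquad\inf\emptyset:=\infty.
\]

\begin{definition}
For $T,v>0$, let $\Gamma(T,v)$ be the smallest $\lambda\ge1$ such that
\[
\Var^*(\lt,\st')\le\lambda\,\Var^*(\lt,\st)
\]
for all premia with $0\le\lt\le1$, $0\le\st\le v$ and $0\le\st'\le v$.
\end{definition}

\begin{remark}
By (\ref{frontier}) below, $\Gamma$ does not depend on $r,\sigma,x_0$ or $K$. The bound $1$ only fixes the unit of time: by Brownian scaling, the bounds $u$ and $v$ give the constant $\Gamma(u^2T,v/u)$.
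\end{remark}

\section{Main results}

We first remove the constraint on the mean. With $z_t=e^{\int_t^Tr_sds}\sigma_t\pi_t$ we have $X_T=\hat x+U_T$, where
\[
U_t=\int_0^t(z_s^+\lt_s-z_s^-\st_s)ds+\int_0^tz_sdW_s.
\]
Define $H=H(\lt,\st)$ by
\begin{equation}\label{H}
\frac1H:=\inf_{z\in M^2(0,T)}E(1-U_T)^2=\inf_{z\in M^2(0,T)}E\big((1-U_T)^+\big)^2.
\end{equation}
The two infima agree because one may stop trading when $U$ reaches $1$. The second one shows that $H$ is nondecreasing in $\lt$ and nonincreasing in $\st$.

Multiplying $z$ by $c\ge0$ multiplies $U$ by $c$. If $EU_T\le0$, then $\inf_{c\ge0}E(1-cU_T)^2=1$. If $EU_T>0$, this infimum is $s/(1+s)$ with $s=\Var U_T/(EU_T)^2$. Hence
\begin{equation}\label{frontier}
\Var^*(\lt,\st)=\frac{(K-\hat x)^2}{H(\lt,\st)-1},
\end{equation}
and $H-1$ is the squared maximal Sharpe ratio.

For a bounded process $\nu$ write
\[
\rho^\nu_t:=\exp\Big(-\int_0^t\nu_sdW_s-\frac12\int_0^t\nu_s^2ds\Big),\qquad h(\nu):=E(\rho_T^\nu)^2\ge1.
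\]
Part (i) of the next lemma is the duality of \cite[Section 4]{JJS}. We include a short proof.

\begin{lemma}\label{dual}
(i) If $\lt\le\st$, then $H(\lt,\st)=\inf\{h(\nu):\lt\le\nu\le\st\}$.

(ii) Without any ordering, $H(\lt,\st)\le\sup\{h(\mu):0\le\mu\le\lt\}$.
\end{lemma}

\begin{pf}
For $z\in M^2(0,T)$ and bounded $\nu$, the process $\int z(dW+\nu dt)$ is a martingale under $\rho_T^\nu P$, by the Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities. Therefore
\begin{equation}\label{weak}
z^+\lt-z^-\st\le z\nu\ \Longrightarrow\ E[\rho_T^\nu(1-U_T)]\ge1\ \Longrightarrow\ E(1-U_T)^2\ge1/h(\nu).
\end{equation}
This gives ``$\le$'' in (i). The choice $\nu=\lt I_{\{z\ge0\}}$ gives (ii).

Now let $\lt\le\st$. The set $\{\rho_T^\nu:\lt\le\nu\le\st\}$ is convex, because a mixture of two such martingales corresponds to a weighted average of the two integrands. Let $\rho^*$ have minimal norm in its $L^2$-closure, and put $h^*=E(\rho^*)^2$. Then $E[\rho_T^\nu\rho^*]\ge h^*$ for every element of the set.

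A BSDE with Lipschitz generator and square integrable terminal value has a square integrable solution \cite{PP}. So there are $x\in\mathbb R$ and $z\in M^2(0,T)$ with $x+U_T=1-\rho^*/h^*$. For $\nu=\lt I_{\{z\ge0\}}+\st I_{\{z<0\}}$ we have $E[\rho_T^\nu U_T]=0$, whence $x\le0$. Thus $1-U_T\le\rho^*/h^*$, and (\ref{H}) gives $H\ge h^*$.
\end{pf}

To compare two markets, take a multiplier $\lambda\ge1$ and set
\[
J(\lambda):=\sup\{H(\lt,\st)-\lambda H(\lt,\st'):\ \lt\le1,\ \st\le v,\ \st'\le v\}.
\]
By (\ref{frontier}), $\Gamma(T,v)$ is the smallest $\lambda\ge1$ with $J(\lambda)\le1-\lambda$.

The relevant stopping problem is the following. For $s\ge0$ and $y>0$ let
\[
G_t:=e^{-vW_t-v^2t/2},\qquad\Psi(s,y):=\max\{e^s(1-y^2),\,1-y^2\},
\]
\begin{equation}\label{stop}
V(T,y):=\sup_{\tau\le T}E\,\Psi(T-\tau,yG_\tau),
\end{equation}
where $\tau$ runs over stopping times. Its upper free boundary is
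\[
y^*(T):=\inf\{y\ge1:V(T,y)=1-y^2\}.
\]
For $\tau\le T$ and $F\in\mathcal F_\tau$ put $N=e^{(T-\tau)I_F}$. Then
\begin{equation}\label{VN}
V(T,\sqrt\lambda)-(1-\lambda)=\sup_{\tau,F}\big\{(EN-1)-\lambda(E[G_\tau^2N]-1)\big\}.
\end{equation}
The right side is nonnegative, continuous and nonincreasing in $\lambda$. So for $y\ge1$, immediate stopping is optimal exactly when $y\ge y^*(T)$.

\begin{lemma}\label{sandwich}
For all $v>0$ and $\lambda\ge1$,
\[
V(T,\sqrt\lambda)\le J(\lambda)\le\sup\{h(\mu)-\lambda h(\nu):\ 0\le\mu\le1,\ \mu\le\nu\le\mu\vee v\}.
\]
In particular $\Gamma(T,v)\ge y^*(T)^2$.
\end{lemma}

\begin{pf}
If $0\le\mu\le\lt$ and $\st'\le v$, then $H(\lt,\st')\ge H(\mu,\mu\vee v)$ by monotonicity. Together with Lemma \ref{dual}, this proves the upper bound.

Given $(\tau,F)$, take $\lt_t=I_FI_{\{t>\tau\}}$. We claim that
\begin{equation}\label{twostage}
H(\lt,0)\ge H(\lt,\lt)=EN,\qquad H(\lt,v)\le E[G_\tau^2N].
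\end{equation}
The first statement follows from $h(\lt)=EN$. For the second, given $z$, apply (\ref{weak}) with $\nu=v$ up to $\tau$ and $\nu=\lt I_{\{z\ge0\}}$ afterwards. Since $0\le\nu\le I_F$ after $\tau$, conditioning on $\mathcal F_\tau$ gives $h(\nu)\le E[G_\tau^2N]$. The lower bound now follows from (\ref{VN}).
\end{pf}

For bounded $\mu,\nu$ we always write $\eta=\nu-\mu$. Under $\tilde P=\rho_T^{2\mu}P$, the process $\tilde W=W+2\int\mu\,dt$ is a Brownian motion. Put
\[
A=\int_0^T\mu_t^2dt,\quad D=\int_0^T\mu_t\eta_tdt,\quad L=\exp\Big(-\int_0^T\eta_td\tilde W_t-\frac12\int_0^T\eta_t^2dt\Big).
\]
Then $(\rho_T^\mu)^2=\rho_T^{2\mu}e^A$ and $\rho_T^\nu=\rho_T^\mu Le^D$, so that
\begin{equation}\label{tilt}
h(\mu)=\tilde Ee^A,\qquad h(\nu)=\tilde E[e^{A+2D}L^2].
\end{equation}
The sign of the premia enters through $D\ge0$.

\begin{theorem}\label{universal}
Under Assumption \ref{ass}, $\Gamma(T,v)\le e^T$ for every $v$, and $\lim_{v\to\infty}\Gamma(T,v)=e^T$.
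\end{theorem}

\begin{pf}
Let $0\le\mu\le1$ and $\mu\le\nu$. As $\tilde EL=1$, (\ref{tilt}) and the Cauchy--Schwarz inequality give $h(\nu)\ge1/\tilde Ee^{-A}\ge2-\tilde Ee^{-A}$. Since $0\le A\le T$,
\[
h(\nu)-1\ge\tilde E(1-e^{-A})\ge e^{-T}(h(\mu)-1).
\]
Lemma \ref{sandwich} now yields $\Gamma\le e^T$.

Conversely, fix $\epsilon>0$. Let $\tau$ be the exit time of $G$ from $(e^{-T},1+\epsilon)$, truncated at $T$, and let $F=\{G_\tau=e^{-T}\}$. As $v\to\infty$, $\tau\to0$ in probability and $P(F)\to q:=\epsilon/(1+\epsilon-e^{-T})$. By Lemma \ref{sandwich}, (\ref{VN}) and bounded convergence,
\[
\Gamma(T,v)\ge\frac{EN-1}{E[G_\tau^2N]-1}\longrightarrow\frac{q(e^T-1)}{\epsilon(1+\epsilon)(1-q)}=\frac{e^T}{1+\epsilon}.
\]
It remains to let $\epsilon\to0$.
\end{pf}

We turn to a fixed $v$. Let $b$ be the positive root of $b(b+1)v^2=2$, so that $e^{-t}G_t^{-b}$ is a martingale. Set
\[
p:=b+2,\qquad y_0:=\sqrt{b/p},\qquad a:=y_0^b(1-y_0^2)<1.
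\]
The function $y^b(1-y^2)$ has its maximum $a$ at $y_0$ and decreases on $[y_0,\infty)$. Hence
\begin{equation}\label{major}
\Psi(s,y)\le ae^sy^{-b},\quad\text{with equality at }y=y_0.
\end{equation}
For $\beta\ge0$ introduce the convex quadratic form
\[
R_\beta(\mu,\nu):=\mu^2-\beta\mu\eta+\tfrac12\beta(\beta+1)\eta^2 .
\]

\begin{lemma}\label{key}
Let $\mu,\nu$ be bounded processes with $\mu\eta\ge0$, $|\eta|\le v$ and $R_b(\mu,\nu)\le1$. Then
\[
h(\mu)-y^2h(\nu)\le V(T,y)\qquad\text{for all }y\ge1.
\]
\end{lemma}

\begin{pf}
Put $\tau=v^{-2}\int_0^T\eta_t^2dt\le T$. We apply the Dambis--Dubins--Schwarz theorem \cite[Theorem V.1.7]{RY} under $\tilde P$. On an enlarged space it provides a filtration and a Brownian motion $B$ in that filtration, such that $\tau$ is a stopping time and $\int_0^T\eta\,d\tilde W=vB_\tau$. With $Y_t=ye^{-vB_t-v^2t/2}$, formula (\ref{tilt}) becomes
\[
h(\mu)-y^2h(\nu)=\tilde E\big[e^A(1-Y_\tau^2e^{2D})\big].
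\]
Since $b(b+1)/2=v^{-2}$, integrating $R_b\le1$ gives
\begin{equation}\label{budget}
0\le A\le T-\tau+bD.
\end{equation}

Define $\hat\Psi(s,x)=\Psi(s,x)$ for $x\ge y_0$ and $\hat\Psi(s,x)=ae^sx^{-b}$ for $x<y_0$. By (\ref{major}), $\Psi\le\hat\Psi\le ae^sx^{-b}$. We claim that
\begin{equation}\label{path}
e^A(1-Y_\tau^2e^{2D})\le\hat\Psi(T-\tau,Y_\tau).
\end{equation}
Write $x=Y_\tau e^D\ge Y_\tau$. If $x\ge1$, the left side is at most $1-x^2\le1-Y_\tau^2$, which suffices. If $x<1$, then (\ref{budget}) bounds it by
\[
e^{T-\tau}Y_\tau^{-b}\,x^b(1-x^2).
\]
Here $x^b(1-x^2)\le a$ always, and $x^b(1-x^2)\le Y_\tau^b(1-Y_\tau^2)$ when $Y_\tau\ge y_0$. This proves (\ref{path}).

Let $\tau_0$ be the first time at which $Y$ reaches $y_0<y$. On $\{\tau\le\tau_0\}$, the functions $\hat\Psi$ and $\Psi$ agree at $(T-\tau,Y_\tau)$. On $\{\tau_0<\tau\}$, bound $\hat\Psi$ by the martingale $ae^{T-t}Y_t^{-b}$, which equals $\Psi(T-\tau_0,y_0)$ at time $\tau_0$. Optional sampling gives
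\[
\tilde E\hat\Psi(T-\tau,Y_\tau)\le\tilde E\Psi(T-\tau\wedge\tau_0,Y_{\tau\wedge\tau_0})\le V(T,y).
\]
The last inequality holds although the filtration may be larger than that of $B$. Indeed, for stopping times on a finite grid, backward induction gives the same value in both filtrations by the Markov property. The general case follows by rounding up and dominated convergence.
\end{pf}

\begin{theorem}\label{exact}
Under Assumption \ref{ass}, let $0<v\le(3+\sqrt5)/2$. Then for every $T>0$ we have $J(\lambda)=V(T,\sqrt\lambda)$ for all $\lambda\ge1$, and
\[
\Gamma(T,v)=y^*(T)^2.
\]
The same constant results if only the long premia $\lt_t=I_FI_{\{t>\tau\}}$, $F\in\mathcal F_\tau$, and the short premia $0$ and $v$ are allowed.
\end{theorem}

\begin{pf}
By Lemmas \ref{sandwich} and \ref{key} and by (\ref{twostage}), it suffices to show that $R_b\le1$ whenever $0\le\mu\le1$ and $\mu\le\nu\le\mu\vee v$. This is clear if $\nu=\mu$. Otherwise $(\mu,\nu)$ lies in the polygon $\{0\le\mu\le1,\ \mu\le\nu\le v\}$, and by convexity we need only check its vertices off the diagonal.

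One of them is $(0,v)$, where $R_b=1$. If $v>1$ there is also $(1,v)$, and
\[
R_b(1,v)\le1\iff b+1\le\frac2{v-1}.
\]
Since $b+1$ is the positive root of $x(x-1)=2/v^2$, this is equivalent to $(3-v)v^2\ge(v-1)^2$, that is, to $(v+1)(v^2-3v+1)\le0$. So, for $v>1$,
\begin{equation}\label{golden}
R_b(1,v)\le1\iff v\le\frac{3+\sqrt5}2,
\end{equation}
which is our hypothesis.
\end{pf}

\begin{remark}
The case $v=b=1$ contains a sharp inequality for stochastic exponentials:
\[
\Var\rho_T^\mu\le\Gamma(T,1)\,\Var\rho_T^\nu\qquad\text{whenever }0\le\mu\le\nu\le1.
\]
The constant does not grow with the number of stocks. Take the model of \cite{JJS}, with $n$ stocks, $n$ Brownian motions, bounded $\sigma$ and $\sigma^{-1}$, and excess drift $(\pi^+)^\top\sigma\lt-(\pi^-)^\top\sigma\st$, where $\sigma\lt\le\sigma\st$ componentwise. Suppose that the myopic portfolio $(\sigma^\top)^{-1}\lt$ is nonnegative, and that $|\nu|\le1$ whenever $\sigma\lt\le\sigma\nu\le\sigma\st$. Lemma \ref{dual}(i), with the infimum over these $\nu$, and Lemma \ref{key} hold with the same proofs. For $\mu=\lt$ we have $\mu\cdot\eta\ge0$, $|\eta|\le1$ and $R_1=|\nu|^2-3\mu\cdot\eta\le1$. Hence $\Var^*(\lt,\st)\le\Gamma(T,1)\Var^*(\lt,\lt)$.
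\end{remark}

Next we locate the free boundary for long horizons.

\begin{theorem}\label{asym}
For every $v>0$ we have $y^*(T)^2\sim c\,e^{\gamma T}$ as $T\to\infty$, where
\[
\gamma=\frac2p=\frac{4v}{3v+\sqrt{v^2+8}},\qquad c=\Big(\frac{p^2-2}{p}\Big)^{2/p}\Big(\frac bp\Big)^{b/p}.
\]
Consequently $\Gamma(T,v)\sim c\,e^{\gamma T}$ for $v\le(3+\sqrt5)/2$. In particular
\[
\Gamma(T,1)\sim\frac{7^{2/3}}3\,e^{2T/3}.
\]
\end{theorem}

\begin{pf}
\emph{Step 1: a special function.} Put $\kappa=2/p^2<1/2$ and $\zeta_*=\kappa/(1-\kappa)$, and define
\[
f(\zeta)=\begin{cases}-1,&0<\zeta\le\zeta_*,\\ \zeta-\kappa^{-\kappa}(1-\kappa)^{\kappa-1}\zeta^\kappa,&\zeta>\zeta_*.\end{cases}
\]
Then $f\in C^1$, with $f'(\zeta)=1-(\zeta/\zeta_*)^{\kappa-1}\in(0,1)$ for $\zeta>\zeta_*$. In particular $0\le f(\zeta)+1\le\zeta$. Let
\[
\zeta(s,y)=ae^sy^{-p},\qquad\Phi(s,y)=y^2f(\zeta(s,y)).
\]
For $Y_t=yG_t$ and $\zeta_t=\zeta(T-t,Y_t)$, the process $Y_t^2\zeta_t^k$ is a martingale if and only if $k=\frac{v^2}2(2-pk)(1-pk)$. This equation reads $p^2k^2-(p^2+2)k+2=0$, and its roots are $1$ and $\kappa$.

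Since $f'$ is locally Lipschitz, It\^o's formula applies. It shows that $\Phi(T-t,Y_t)$ has drift $-v^2Y_t^2I_{\{\zeta_t<\zeta_*\}}$. This process is dominated by the integrable variable $\sup_{t\le T}Y_t^2(1+\zeta_t)$. So it is a supermartingale, and a martingale until $\zeta_t\le\zeta_*$.

\emph{Step 2: comparison with $V$.} We first check that
\begin{equation}\label{err}
\Psi(s,y)\le\Phi(s,y)+2e^{\kappa T}\qquad(0\le s\le T,\ y>0).
\end{equation}
For $y\ge1$ this follows from $f\ge-1$. For $y\le1$, (\ref{major}) gives $\Psi-\Phi\le y^2(\zeta-f(\zeta))$. If $\zeta\le\zeta_*$, this is at most $1+\zeta_*<2$. If $\zeta>\zeta_*$, it equals
\[
\kappa^{-\kappa}(1-\kappa)^{\kappa-1}(ae^s)^\kappa y^{2-2/p}\le2e^{\kappa T}.
\]

For a lower bound, start from $y\ge1$ and stop at the first time when $\zeta_t\le\zeta_*$, or $Y_t=y_0$, or $t=T$. In each case $\Phi\le\Psi$ at that time:
\begin{itemize}
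\item in the first, $\Phi=-Y^2\le\Psi$;
\item in the second, $\Phi\le Y^2\zeta=\Psi$ by (\ref{major});
\item in the third, $\Phi+Y^2\le Y^2\zeta\le ay_0^{-b}<1=\Psi+Y^2$.
\end{itemize}
Optional sampling and (\ref{err}) therefore give
\begin{equation}\label{two}
\Phi(T,y)\le V(T,y)\le\Phi(T,y)+2e^{\kappa T}\qquad(y\ge1).
\end{equation}

\emph{Step 3: the boundary.} Fix $\zeta>0$ and take $y=(ae^T/\zeta)^{1/p}$, so that $\zeta_t=\zeta e^{-t}G_t^{-p}$. If $\zeta>\zeta_*$, then $y^2(f(\zeta)+1)>1$ for large $T$. By (\ref{two}), $V(T,y)>1-y^2$, and so $y<y^*(T)$.

Now let $\zeta<\zeta_*$, and choose $\epsilon\in(0,1)$ with $\zeta(1-\epsilon)^{-p}\le\zeta_*$. Let $\tau_1$ be the first time when $|G_t-1|=\epsilon$, truncated at $1$. On $[0,\tau_1]$ we have $\zeta_t\le\zeta_*$ and, for large $T$, also $Y_t\ge1$. For a stopping time $\tau\le T$ put $\tau'=\tau\wedge\tau_1$ and
\[
\Delta:=EG_{\tau'}^2-1=E(G_{\tau'}-1)^2=v^2E\int_0^{\tau'}G_t^2dt.
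\]
On $\{\tau>\tau_1\}$, either $|G_{\tau'}-1|=\epsilon$ or $\tau'=1$. Thus
\[
P(\tau>\tau_1)\le C\Delta,\qquad C:=\epsilon^{-2}+v^{-2}(1-\epsilon)^{-2}.
\]
On the same event, (\ref{err}) and the supermartingale property give
\[
E[\Psi(T-\tau,Y_\tau)\mid\mathcal F_{\tau_1}]\le-Y_{\tau_1}^2+2e^{\kappa T}.
\]
On its complement the payoff is $1-Y_\tau^2$. Hence
\[
E\Psi(T-\tau,Y_\tau)\le1-y^2-\big(y^2-2Ce^{\kappa T}\big)\Delta.
\]
Since $2/p>\kappa$, the bracket is positive for large $T$. Then $V(T,y)=1-y^2$, and so $y\ge y^*(T)$.

Letting $\zeta\to\zeta_*$ from both sides, we obtain $y^*(T)^2\sim(ae^T/\zeta_*)^{2/p}=c\,e^{\gamma T}$.
\end{pf}

\begin{remark}
The stopping rule of Step 2 describes markets that are asymptotically worst when $v\le(3+\sqrt5)/2$. The long premium is $0$ while $(t,W_t)$ stays between two straight lines. It becomes $1$ if the upper line is reached first, and remains $0$ otherwise. A short position in the first stage insures against the second outcome, and $\st$ is the price of this insurance.

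The growth of $\Gamma$ is not caused by small denominators in (\ref{frontier}). Let $\hat\zeta$ be the zero of $f$ and $\lambda=(ae^T/\hat\zeta)^{2/p}$. In the same range of $v$ and for large $T$, (\ref{two}) gives $0\le J(\lambda)\le2e^{\kappa T}$. So the supremum of $H(\lt,\st)/H(\lt,\st')$ lies in $[\lambda,\lambda+2e^{\kappa T}]$, and is also of order $e^{\gamma T}$.
\end{remark}

Finally we allow other joint restrictions on the premia. Let $\cK$ be a compact subset of $\{(\lt,\st):0\le\lt\le\st\}$ that contains a point with $\lt=0$. Let $\Gamma_\cK(T)$ be the smallest $\lambda\ge1$ such that
\[
\Var^*(\lt,\st)\le\lambda\,\Var^*(\lt,\lt)
\]
for all $\cK$-valued processes. This is the worst error made by ignoring the short premium. Write
\[
\cK^*:=\{(\mu,\nu):\ \mu\le\nu\le\st\text{ for some }(\mu,\st)\in\cK\},\qquad
\gamma(\cK):=\inf_{\beta\ge0}\frac2{2+\beta}\max_{\cK^*}R_\beta .
\]

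\begin{theorem}\label{rate}
Under Assumption \ref{ass} and for $\cK$ as above, $\Gamma_\cK(T)\le688\,e^{\gamma(\cK)T}$ for all $T$, and
\[
\lim_{T\to\infty}\frac1T\log\Gamma_\cK(T)=\gamma(\cK).
\]
\end{theorem}

\begin{pf}
\emph{Upper bound.} Let $(\mu,\nu)$ take values in $\cK^*$, and put $q=\beta/(2+\beta)$. Direct computation gives
\[
Z:=(\rho_T^\mu)^{2+\beta}(\rho_T^\nu)^{-\beta}=\rho_T^{2\mu-\beta\eta}\exp\int_0^TR_\beta(\mu_t,\nu_t)dt,\qquad(\rho_T^\mu)^2=(\rho_T^\nu)^{2q}Z^{1-q}.
\]
By H\"older's inequality and $h(\nu)\ge1$, we get $h(\mu)\le e^{\gamma(\cK)T}h(\nu)$. The same argument applies conditionally after any stopping time.

Let $\Delta=h(\nu)-1=E(\rho_T^\nu-1)^2=E\int_0^T(\nu_t\rho_t^\nu)^2dt$. Let $\tau$ be the first time when $\rho^\mu=2$ or $\rho^\nu=1/2$, truncated at $T$. Up to $\tau$ we have $\rho^\mu\le4\rho^\nu$, and always $0\le\mu\le\nu$. Therefore
\[
E(\rho_\tau^\mu)^2-1=E(\rho_\tau^\mu-1)^2\le16\Delta.
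\]
Chebyshev's inequality gives $P(\tau<T)\le16\Delta+4\Delta$. Hence $E[(\rho_T^\nu)^2;\tau<T]\le2\Delta+2P(\tau<T)\le42\Delta$. The conditional H\"older bound now yields
\[
h(\mu)-1\le16\Delta+16e^{\gamma(\cK)T}E[(\rho_T^\nu)^2;\tau<T]\le688\,e^{\gamma(\cK)T}\Delta.
\]
The first assertion follows from Lemma \ref{dual}(i).

\emph{Lower bound.} If $\cK$ lies on the diagonal, then $\gamma(\cK)=0$ and we are done. Assume that it does not. Put $\ell(\theta,w)=-\theta^2-2\theta w-w^2/2$, and let $S$ be the convex hull of
\[
\{(\ell(\mu,w),\ell(\nu,w)):\ (\mu,\nu)\in\cK^*,\ w\in\mathbb R\}.
\]
The number $\gamma'=\sup\{x:(x,y)\in S,\ y\le0\}$ is finite, and $S$ has points with $y<0$. By the Lagrange multiplier theorem for convex problems \cite[Section 8.3]{Lu}, there is $q\ge0$ with $x-qy\le\gamma'$ on $S$. Taking $\nu>\mu$ and $w\to\infty$ shows that $q<1$, so $q=\beta/(2+\beta)$ for some $\beta\ge0$. Since
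\[
\max_w\{\ell(\mu,w)-q\ell(\nu,w)\}=\frac2{2+\beta}R_\beta(\mu,\nu),
\]
we conclude that $\gamma'\ge\gamma(\cK)$.

Fix $(x,y)\in S$ with $y\le0$. It is a convex combination, with weights $t_j$, of the points given by finitely many triples $(\mu_j,\nu_j,w_j)$. Order them so that $\ell(\nu_j,w_j)$ is nondecreasing. Let $\mu_t,\nu_t,w_t$ take these values on consecutive intervals of lengths $t_jT$. The function $t\mapsto\int_0^t\ell(\nu_s,w_s)ds$ is convex and equals $0$ and $yT$ at the endpoints. So it is nonpositive on $[0,T]$.

Let $P^w$ be the Girsanov measure under which $B=W-\int w\,dt$ is a Brownian motion. Let $\tau$ be the first time when $|B|=T^{2/3}$, truncated at $T$. Up to $\tau$, use points $(\lt_t,\st_t)\in\cK$ with $\lt_t=\mu_t$ and $\st_t\ge\nu_t$. Afterwards use a point of $\cK$ with $\lt=0$. By Lemma \ref{dual}(i),
\[
H(\lt,\lt)=h(\mu I_{[0,\tau]}),\qquad H(\lt,\st)\le h(\nu I_{[0,\tau]}).
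\]
For $\theta=\mu$ and for $\theta=\nu$,
\[
h(\theta I_{[0,\tau]})=E^w\exp\Big(\int_0^\tau\ell(\theta_t,w_t)dt-\int_0^\tau(2\theta_t+w_t)dB_t\Big).
\]
The stochastic integral is $O(T^{2/3})$ uniformly, because its integrand has a fixed number of steps. Also $P^w(\tau=T)\to1$. Since $\Gamma_\cK\ge1$, (\ref{frontier}) gives
\[
\Gamma_\cK(T)\ge\frac{H(\lt,\lt)}{H(\lt,\st)}\ge e^{xT-O(T^{2/3})}.
\]
Here $x$ can be taken arbitrarily close to $\gamma'$.
\end{pf}

\section{Three examples}

We apply these results to the models in \cite[Section 4]{JS}, now with random expected returns. In each of them $0\le\lt\le1$.

\begin{example}\label{ex1}\upshape
In the model of Jouini and Kallal \cite{JK}, long and short positions have separate expected returns. With $\st\le v$ the constant is $\Gamma(T,v)$, and it remains to discuss $v>(3+\sqrt5)/2$.

For $v\ge1$ we have $\Gamma(T,v)=\Gamma_\cK(T)$ with $\cK=[0,1]\times\{v\}$. Indeed, ``$\ge$'' is immediate, and ``$\le$'' follows from Lemma \ref{dual}(ii) together with $H(\mu,v)\le H(\lt,\st')$ for $\mu\le\lt$. Evaluating $R_\beta$ at the vertices of $\cK^*$, we find that $\frac1T\log\Gamma(T,v)$ tends to
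\[
\min_{\beta\ge0}\frac2{2+\beta}\max\Big\{1,\ \frac{\beta(\beta+1)}2v^2,\ 1-\beta(v-1)+\frac{\beta(\beta+1)}2(v-1)^2\Big\}.
\]

Without the third entry the minimum would be $2/p$, attained only at $\beta=b$. For $v>(3+\sqrt5)/2$, the third entry exceeds $1$ at $\beta=b$ by (\ref{golden}), so the rate is strictly larger than $2/p$. By Theorem \ref{asym}, $\Gamma(T,v)/y^*(T)^2\to\infty$. Thus \emph{the threshold in Theorem \ref{exact} is sharp}.

The third entry is at least $1+\beta/2$ for all $\beta\ge0$ exactly when $(v-1)^2-2(v-1)\ge1$. Otherwise all three entries are below $1+\beta/2$ for small $\beta>0$. Hence \emph{the rate equals $1$ if and only if $v\ge2+\sqrt2$}. By Theorem \ref{universal}, no larger short premium can raise it further.
\end{example}

\begin{example}\upshape
For the large investor of Cuoco and Cvitani\'c \cite{CC}, with impact $\varepsilon>0$ and constant $\sigma$, the premia satisfy $\st=\lt+\delta$, where $\delta=2\varepsilon/\sigma$. So $\cK=\{(\theta,\theta+\delta):0\le\theta\le1\}$.

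Suppose that $\delta\le1$, and take $v=\delta$. From $b\delta(b\delta+\delta)=2$ we get $b\delta\ge1$. The values of $R_b$ at the vertices of $\cK^*$ are $0$, $1$, $1$ and $2-b\delta\le1$, so Lemma \ref{key} applies. The matching lower bound is (\ref{twostage}), because $H(\lt,\lt+\delta)\le H(\lt,\delta)$. Therefore
\[
\Gamma_\cK(T)=\Gamma(T,\delta)\quad\text{for every }T,\qquad\gamma(\cK)=\frac{4\delta}{3\delta+\sqrt{\delta^2+8}}.
\]
For small impact the rate is $\sqrt2\,\delta+O(\delta^2)$, whereas it is $0$ for deterministic premia.
\end{example}

\begin{example}\upshape
In the tax model \cite[Example 4.3]{JS}, with tax rate $\alpha\in(0,1)$, we have $\lt=(1-\alpha)\st$. Put $k=\alpha/(1-\alpha)$ and $x=\beta+2$. Then $\cK^*$ is the triangle with vertices $(0,0)$, $(1,1)$ and $(1,1+k)$, and
\[
\gamma(\cK)=\min_{x\ge2}\max\Big\{\frac2x,\ k^2x-3k^2-2k+\frac{2(1+k)^2}x\Big\}.
\]
For $x>2$, the second entry is the larger one exactly when $x>(2-\alpha)/\alpha$. It is convex, with its minimum at $x=\sqrt2/\alpha$. So the minimizer is the largest of $2$, $(2-\alpha)/\alpha$ and $\sqrt2/\alpha$, which gives
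\[
\gamma(\cK)=\begin{cases}
\dfrac{2\alpha}{2-\alpha},&0<\alpha\le2-\sqrt2,\\[2ex]
\dfrac{\alpha(2\sqrt2-2-\alpha)}{(1-\alpha)^2},&2-\sqrt2\le\alpha\le1/\sqrt2,\\[2ex]
1,&1/\sqrt2\le\alpha<1.
\end{cases}
\]
The comparison market $(\lt,\lt)$ refunds tax on the expected loss of a short position. With deterministic returns this refund is worthless to an efficient investor. With random returns, at any positive tax rate, it can reduce the minimal variance by a factor that is exponential in the horizon.
\end{example}

\end{document}
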